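# On a simple proof of the high dimensional consistency of some one-sample tests based on Euclidean distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saha, Sarkar and Ghosh studied one-sample location tests that are based on a strictly increasing function of Euclidean distances and calibrated by sign changes. Their main theorem concerns a level $\alpha$ and a fixed sample size $n$ with $2^{n-1}\ge 1/\alpha$. It states that the power tends to 1 as the dimension grows, provided that fourth moments are bounded, the coordinates are weakly dependent, and the squared norm of the location grows at least linearly with the dimension. We give a short proof of this theorem that uses only the signs of inner products and needs no convergence of distances. The same argument bounds the power in every finite dimension when second moments are finite and the location is nonzero.

**Keywords** Cauchy–Schwarz inequality, HDLSS data, high dimensional consistency, inner product, power of a test, sign changes.

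## 1 Introduction

Consider a random sample $\mathbf X_1,\ldots,\mathbf X_n$ from a continuous distribution $F_{\boldsymbol\theta}$ on $\mathbb R^d$ with centre of symmetry $\boldsymbol\theta$. We wish to test $H_0:\boldsymbol\theta=\mathbf 0$ against $H_1:\boldsymbol\theta\ne\mathbf 0$ in the high dimension low sample size (HDLSS) regime, where $n$ is fixed and $d\to\infty$. Chen and Qin (2010) based a high dimensional test on the inner products $\mathbf X_i'\mathbf X_j$, and Wang et al. (2015) used inner products of spatial signs. Chakraborty and Chaudhuri (2015) and Li (2022) studied statistics of this type for fixed $n$ through central limit theorems. Pesarin and Salmaso (2010) considered the consistency of permutation tests for fixed $n$, and Dobriban (2021) gave consistency conditions for randomization tests with subadditive statistics.

The closest work to ours is Saha et al. (2016), on tests that compare $\|\mathbf X_i+\mathbf X_j\|$ with $\|\mathbf X_i-\mathbf X_j\|$. Its main result, Theorem 1, asserts their HDLSS consistency. (A journal version appeared in 2017; our comments refer only to the text of June 2016.) The only proof known to us is theirs. It relies on the convergence of scaled distances, as in Hall et al. (2005) and Biswas et al. (2015), an approach that remains in use (see e.g., Ghosh et al. (2026)). It has four steps:

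1. a weak law of large numbers (WLLN) for two squared distances, whose proof is omitted;
2. a passage to square roots;
3. a lower bound for the gap between the two resulting centring constants;
4. a comparison of the statistic with its resampled values.

However, the last step only needs to know which of the two distances is larger, and this is decided by the sign of $\mathbf X_i'\mathbf X_j$. In this article, we keep that step and replace the first three by a second moment calculation for one inner product. This also closes a gap: when the assumptions are read literally, the WLLN can fail, although the theorem remains true.

Section 2 presents the argument. Section 3 briefly treats the companion result for scale invariant tests, with absolute values in its dependence condition, and Section 4 has some concluding remarks. The proofs are in the Appendix. They use no result from the papers cited above.

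## 2 Tests based on Euclidean distances

Throughout this section, $\phi:\mathbf R_+\to\mathbf R_+$ is strictly increasing, $n\ge2$ and $0<\alpha<1$. The test statistic is

$$
T_\phi^d=\binom n2^{-1}\sum_{i<j}H_{ij},\qquad
H_{ij}=\phi\left(\frac{\|\mathbf X_i+\mathbf X_j\|}{\sqrt d}\right)-\phi\left(\frac{\|\mathbf X_i-\mathbf X_j\|}{\sqrt d}\right).
$$

For $\mathbf a\in\{-1,1\}^n$, let $T_\phi^d(\mathbf a)$ be its value at $a_1\mathbf X_1,\ldots,a_n\mathbf X_n$. As in the proof of Saha et al. (2016), the test is calibrated by the exact distribution of $T_\phi^d(\mathbf a)$ over the $2^n$ sign vectors. It rejects $H_0$ when $T_\phi^d$ exceeds the $(1-\alpha)$-quantile of this distribution, that is, when

$$
p=2^{-n}\,\#\{\mathbf a: T_\phi^d(\mathbf a)\ge T_\phi^d\}\le\alpha .
$$

Our starting point is a deterministic observation that removes both $\phi$ and the distances from the problem.

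**Lemma 1.** *If $\mathbf X_i'\mathbf X_j>0$ for all $i<j$, then $p=2^{1-n}$.*

So, it suffices to show that two independent observations are likely to form an acute angle. Let $\boldsymbol\Sigma=(\sigma_{qr})$ be the dispersion matrix of $\mathbf X_1$, and write $\|\boldsymbol\Sigma\|_F=(\sum_{q,r}\sigma_{qr}^2)^{1/2}$.

**Lemma 2.** *If $\mathbf X_1$ and $\mathbf X_2$ are i.i.d. with finite second moments and mean $\boldsymbol\theta\ne\mathbf 0$, then $P(\mathbf X_1'\mathbf X_2\le0)\le 2\|\boldsymbol\Sigma\|_F/\|\boldsymbol\theta\|^2$.*

The mean of $F_{\boldsymbol\theta}$, when it exists, equals $\boldsymbol\theta$ by symmetry. Hence, if second moments are finite, $\boldsymbol\theta\neq\mathbf 0$ and $2^{n-1}\ge1/\alpha$, the two lemmas and a union bound over the $\binom n2$ pairs give

$$
P(H_0\text{ is rejected})\ \ge\ 1-n(n-1)\frac{\|\boldsymbol\Sigma\|_F}{\|\boldsymbol\theta\|^2}. \tag{1}
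$$

Writing $X_i^{(q)}$ for the $q$-th coordinate of $\mathbf X_i$, we can state the assumptions of Saha et al. (2016) as follows.

(A1) There is a constant $M$ such that $E(X_1^{(q)})^4\le M$ for all $q$ and $d$.

(A2) For each choice of sign, $\sum_{q\ne r}corr\{(X_1^{(q)}\pm X_2^{(q)})^2,(X_1^{(r)}\pm X_2^{(r)})^2\}=o(d^2)$.

A single covariance identity shows that these assumptions force $\|\boldsymbol\Sigma\|_F=o(d)$. The main theorem of that paper then follows from (1).

**Theorem 1.** *Let $\phi:\mathbf R_+\to\mathbf R_+$ be strictly increasing, and fix $n$ with $2^{n-1}\ge1/\alpha$. Under (A1), (A2) and $\liminf_{d\to\infty}\|\boldsymbol\theta\|^2/d>0$, the level $\alpha$ test based on $T_\phi^d$ rejects $H_0$ with probability tending to 1 as $d\to\infty$.*

To compare the two proofs, suppose for a moment that we grant the WLLN for $\|\mathbf X_1\pm\mathbf X_2\|^2/d$, as the original proof does. Subtracting its two instances gives $(\mathbf X_1'\mathbf X_2-\|\boldsymbol\theta\|^2)/d\xrightarrow{P}0$, and Lemma 1 finishes the proof at once. Thus Lemma 1 alone eliminates the second and third steps of the original argument. Lemma 2 and the covariance identity take the place of the omitted first step.

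That step needs replacing because (A2) concerns a signed sum of correlations. With absolute values in (A2), the WLLN would follow from Chebyshev's inequality. Without them, the correlations may cancel while the covariances do not.

**Example 1.** Let $\eta,G_1,G_2,\ldots$ be independent, with $\eta$ uniform on $\{-1,1\}$ and the $G_q$ standard normal. Put $c_q=1$ for odd $q$ and $c_q=2$ for even $q$, and let

$$
X^{(q)}=c_q\Big\{1+\sqrt{2+(-1)^q\eta}\;G_q\Big\}.
$$

This distribution satisfies all the assumptions of Theorem 1. Yet $\|\mathbf X_1-\mathbf X_2\|^2/d$ has a random limit, which takes the values 7, 10 and 13 (see the Appendix).

## 3 Scale invariant tests based on other distances

Saha et al. (2016) also have a companion theorem for scale invariant tests. We include a version of it for completeness and claim no simplification here. The argument is theirs, with the variance bound written out.

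Let $s^{(q)}>0$ be the semi inter-quartile range of $\pm X_1^{(q)},\ldots,\pm X_n^{(q)}$. For increasing functions $h,\varphi:\mathbf R_+\to\mathbf R_+$, put $V_{ijq}^\pm=\varphi(|X_i^{(q)}\pm X_j^{(q)}|/s^{(q)})$ and

$$
\widetilde T_{h,\varphi}^d=\binom n2^{-1}\sum_{i<j}\left[h\Big(\frac1d\sum_{q=1}^d V_{ijq}^+\Big)-h\Big(\frac1d\sum_{q=1}^d V_{ijq}^-\Big)\right].
$$

The test is calibrated as in Section 2. We assume the following.

(B1) There is a constant $M$ such that $E(V_{12q}^\pm)^2\le M$ for all $q$ and $d$.

(B2′) For each choice of sign, $\sum_{q\ne r}|corr(V_{12q}^\pm,V_{12r}^\pm)|=o(d^2)$.

The original condition (B2) has no absolute values. They justify the WLLN invoked in the original proof, and we do not prove the result below without them.

**Theorem 2.** *Let $h$ be strictly increasing, and fix $n$ with $2^{n-1}\ge1/\alpha$. Under (B1), (B2′) and $\liminf_{d\to\infty}d^{-1}\sum_qE(V_{12q}^+-V_{12q}^-)>0$, the level $\alpha$ test based on $\widetilde T_{h,\varphi}^d$ rejects $H_0$ with probability tending to 1 as $d\to\infty$.*

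## 4 Concluding remarks

We have derived Theorem 1 from the fact that a sample with pairwise acute angles has the smallest possible $p$-value. The proof uses only the minus sign in (A2), and it covers the boundary case $2^{n-1}=1/\alpha$. For fixed $n$ with $2^{n-1}\ge1/\alpha$, the bound (1) also gives consistency whenever second moments are finite and $\|\boldsymbol\theta\|^2/\|\boldsymbol\Sigma\|_F\to\infty$. For example, the multivariate $t_3$ distribution with identity scatter matrix violates (A1), but it is covered as soon as $\|\boldsymbol\theta\|^2/\sqrt d\to\infty$.

The individual tools are known. The comparison with resampled values in Lemma 1 is due to Saha et al. (2016). They also noted the link with inner products for $\phi(t)=t^2$, but did not use it in their proof. The moments of $\mathbf X_1'\mathbf X_2$ and the ratio $\|\boldsymbol\theta\|^2/\|\boldsymbol\Sigma\|_F$ are familiar from Chen and Qin (2010) and Chakraborty and Chaudhuri (2015), and Aoshima and Yata (2014) used a similar ratio in classification. Lemma 2 is an instance of the classical second moment method, and identity (3) below is a simple case of the decomposition of Hoeffding (1948). Our contribution is to combine them so that no limit theorem for distances is needed.

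## Appendix

**Proof of Lemma 1:** Since $\|\mathbf X_i+\mathbf X_j\|^2-\|\mathbf X_i-\mathbf X_j\|^2=4\mathbf X_i'\mathbf X_j>0$ and $\phi$ is strictly increasing, every $H_{ij}$ is positive. A sign vector $\mathbf a$ preserves the two norms in $H_{ij}$ if $a_i=a_j$, and interchanges them otherwise. Therefore,

$$
T_\phi^d-T_\phi^d(\mathbf a)=2\binom n2^{-1}\sum_{i<j:\ a_i\ne a_j}H_{ij}. \tag{2}
$$

This is zero for the two constant sign vectors and positive for all others. So, $p=2/2^n$. $\square$

**Proof of Lemma 2:** Put $S=\mathbf X_1'\mathbf X_2$. By independence,

$$
E(S)=\|\boldsymbol\theta\|^2,\qquad E(S^2)=\sum_{q,r}\{E(X_1^{(q)}X_1^{(r)})\}^2=\|\boldsymbol\theta\boldsymbol\theta'+\boldsymbol\Sigma\|_F^2 .
$$

The Cauchy–Schwarz and triangle inequalities give

$$
\|\boldsymbol\theta\|^2\le E(S\,\mathbf 1_{\{S>0\}})\le\big(\|\boldsymbol\theta\|^2+\|\boldsymbol\Sigma\|_F\big)\sqrt{P(S>0)} .
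$$

With $\varepsilon=\|\boldsymbol\Sigma\|_F/\|\boldsymbol\theta\|^2$, we get $P(S>0)\ge(1+\varepsilon)^{-2}\ge1-2\varepsilon$. $\square$

**Proof of Theorem 1:** By (1), it is enough to show that $\|\boldsymbol\Sigma\|_F=o(d)$. Put $\mathbf Y_i=\mathbf X_i-\boldsymbol\theta$ and

$$
W_q=(X_1^{(q)}-X_2^{(q)})^2=(Y_1^{(q)})^2+(Y_2^{(q)})^2-2Y_1^{(q)}Y_2^{(q)}.
$$

As $\mathbf Y_1$ and $\mathbf Y_2$ are independent with mean zero, the mixed covariances vanish, and

$$
cov(W_q,W_r)=2\,cov\{(Y_1^{(q)})^2,(Y_1^{(r)})^2\}+4\sigma_{qr}^2. \tag{3}
$$

Let $v_q$ be the standard deviation of $W_q$. It is positive, since the correlations in (A2) are defined, and (A1) gives $v_q^2\le E(X_1^{(q)}-X_2^{(q)})^4\le16M$. Dividing (3) by $v_qv_r$ and summing over all $q$ and $r$, we obtain

$$
d+\sum_{q\ne r}corr(W_q,W_r)
=2\,var\Big\{\sum_q\frac{(Y_1^{(q)})^2}{v_q}\Big\}+4\sum_{q,r}\frac{\sigma_{qr}^2}{v_qv_r}
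\ \ge\ \frac{\|\boldsymbol\Sigma\|_F^2}{4M}.
$$

The left side is $o(d^2)$ by (A2), so $\|\boldsymbol\Sigma\|_F=o(d)$. $\square$

**Details of Example 1:** The distribution is a mixture of two nonsingular normal distributions with common mean $\boldsymbol\theta=(c_1,\ldots,c_d)'$. So, it is continuous and symmetric about $\boldsymbol\theta$. Also, (A1) holds and $\|\boldsymbol\theta\|^2/d\to5/2$.

Let $\zeta=\eta_1+\eta_2$, where $\eta_i$ is the copy of $\eta$ belonging to $\mathbf X_i$. Fix a sign, and put $U_q=(X_1^{(q)}\pm X_2^{(q)})/c_q$. Given $\zeta$, the $U_q$ are independent normal variables with mean $1\pm1$ and variance $4+(-1)^q\zeta$. Since $\zeta$ is symmetric about 0, $w=var(U_q^2)>0$ does not depend on $q$. For $q\ne r$, we have $cov(U_q^2,U_r^2)=(-1)^{q+r}var(\zeta)=2(-1)^{q+r}$. The factors $c_q$ do not affect correlations, so the sum in (A2) equals

$$
\frac2w\left[\Big\{\sum_{q=1}^d(-1)^q\Big\}^2-d\right]=O(d).
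$$

Thus (A2) holds. Finally, conditionally on $\zeta$, apply the strong law to the odd and even coordinates separately. Almost surely,

$$
\frac{\|\mathbf X_1-\mathbf X_2\|^2}{d}\to\frac{(4-\zeta)+4(4+\zeta)}2=10+\frac{3\zeta}2,
$$

and $\zeta$ takes each of the values $-2$, $0$ and $2$ with positive probability. $\square$

**Proof of Theorem 2:** Put $D=d^{-1}\sum_q(V_{12q}^+-V_{12q}^-)$. By (B1) and (B2′), $var(\sum_qV_{12q}^\pm)\le M\{d+o(d^2)\}$ for each sign, so $var(D)\to0$. Since $\liminf E(D)>0$, Chebyshev's inequality gives $P(D\le0)\to0$.

The $s^{(q)}$ are symmetric functions of the observations, so the same holds for every pair $i<j$. As $h$ is strictly increasing, all $\binom n2$ summands of $\widetilde T_{h,\varphi}^d$ are positive with probability tending to 1. Sign changes do not alter the $s^{(q)}$, so (2) holds for $\widetilde T_{h,\varphi}^d$ with these summands in place of the $H_{ij}$. Hence $p=2^{1-n}\le\alpha$ with probability tending to 1. $\square$
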